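# Directed acyclic graphs with edge-specific bounds of arbitrary sign

Claude

*Autonomous unpublished manuscript*

## SUMMARY

VanderWeele & Tan (2012) bounded a causal effect by multiplying the bounds on the edges that leave the treatment, provided that every directed path from a child of the treatment to the outcome is positive. We remove this proviso, giving a recursion that holds on any bounded graph and is never weaker than the product. We then study bounds that are sharp when the intermediate variables may have arbitrary real ranges. If the dominant signs of the edges are consistent, unsigned edges can be exchanged for signed edges and extra edges from the treatment without altering the sharp upper bounds. If each intermediate variable has a single child, then, whatever the signs, the sharp bounds on the risk ratio and risk difference are given by finitely many parametric linear programs. On general graphs, approximating the sharp ratio bound is NP-hard.

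*Some key words:* Bayesian network; Causal inference; Comparison of experiments; Directed acyclic graph; Sharp bound; Unsigned edge.

## 1. INTRODUCTION

Extending the signed graphs of Wellman (1990) and VanderWeele & Robins (2009, 2010), VanderWeele & Tan (2012) attached to each edge of a causal graph a pair of bounds on a ratio of survivor probabilities. Their main theorem bounds the total effect of a treatment by the product of the bounds on the edges that leave it. It does not use the numerical bounds on later edges, and one later edge of unknown sign makes it inapplicable. Negative edges also need separate treatment, because negating a variable turns a bound on survivor functions into a bound on distribution functions.

In this paper we first give a bound that needs no sign condition and improves on the product. For graphs whose dominant signs are consistent, we then determine exactly what an unsigned edge contributes. This leads to sharp bounds, for any mixture of positive, negative and unsigned edges, when each intermediate variable has one child. Sharpness throughout refers to intermediate variables whose ranges are not prescribed.

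## 2. BOUNDED GRAPHS AND SHARP BOUNDS

Following Pearl (1995), each node is a measurable function of its parents and of its own error, and the errors are independent. Each variable takes values in a Borel subset of the real line, called its range. Its conditional distribution is defined for every combination of values in the ranges of its parents.

**DEFINITION 1** (VanderWeele & Tan, 2012). *Let $S(t\mid u,z)=\mathrm{pr}(V>t\mid U=u,Z=z)$, where $Z$ denotes the parents of $V$ other than $U$. The edge $U\to V$ has bounds $(\Lambda^-,\Lambda^+)$, where $0\le\Lambda^-\le1\le\Lambda^+\le\infty$, if*
$$S(t\mid u_1,z)\ge\Lambda^-S(t\mid u_0,z),\qquad S(t\mid u_0,z)\ge S(t\mid u_1,z)/\Lambda^+$$
*for all $u_1>u_0$, $t$ and $z$.*

We call the edge positive if $\Lambda^-=1$, negative if $\Lambda^+=1$, and unsigned otherwise. A path of signed edges has the product of their signs. An edge with bounds $(1,1)$ can be deleted, and we assume that this has been done in the given graph.

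Fix an ancestor $A$ of $Y$, values $a_0<a_1$ and $y$, and a set $X$ of nondescendants of $A$ that blocks every back-door path from $A$ to $Y$. By the back-door criterion (Pearl, 1995) we may write
$$p_i=\mathrm{pr}(Y_{a_i}>y\mid X=x)=\mathrm{pr}(Y>y\mid A=a_i,X=x)\qquad(i=0,1).$$

Let $H$ be the subgraph formed by the directed paths from $A$ to $Y$. List its nodes as $V_0=A,V_1,\ldots,V_n,V_{n+1}=Y$, with parents before children. Let $(\Lambda^-_{jk},\Lambda^+_{jk})$ be the bounds on $V_j\to V_k$, taken to be $(1,1)$ if there is no such edge. Identifying the signs $\pm$ with $\pm1$, put
$$q_{jk}(+)=1/\Lambda^+_{jk},\qquad q_{jk}(-)=\Lambda^-_{jk},\qquad q_k(\sigma)=\prod_{j=0}^{k-1}q_{jk}(\sigma_j)$$
for a sign vector $\sigma=(\sigma_0,\ldots,\sigma_{k-1})$.

Let $S_k(t\mid v)$ be the survivor function of $V_k$ given $(V_0,\ldots,V_{k-1})=v$, with any parents outside $H$ held fixed. Changing one parent at a time shows that the bounds on the edges of $H$ are equivalent to
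$$S_k(t\mid v')\ge q_k(\sigma)S_k(t\mid v)\quad\text{whenever }\sigma_j(v_j-v'_j)\ge0\text{ for all }j<k.\tag{1}$$

We say that the *positive path condition* holds if every directed path from a child of $A$ to $Y$ is positive. Under this condition, Theorem 1 of VanderWeele & Tan (2012) gives
$$\prod_{k=1}^{n+1}\Lambda^-_{0k}\le\frac{p_1}{p_0}\le\prod_{k=1}^{n+1}\Lambda^+_{0k}.\tag{2}$$

**DEFINITION 2.** *A model is a choice of ranges and structural equations that satisfies the edge bounds. For $\lambda\ge0$, let $W(\lambda)$ be the supremum of $p_1-\lambda p_0$ over all models.*

The sharp upper bound on $p_1-p_0$ is $W(1)$, and that on $p_1/p_0$ is $R=\inf\{\lambda:W(\lambda)=0\}$, with $\inf\emptyset=\infty$. Interchanging $q_{0k}(+)$ and $q_{0k}(-)$ for every $k$ interchanges the roles of $p_0$ and $p_1$, so results about $W$ also give sharp lower bounds.

## 3. PROPAGATION OF BOUNDS WITHOUT SIGN RESTRICTIONS

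For $b_+,b_-,q,q'\in[0,1]$, define
$$\Phi(b_+,b_-;q,q')=\begin{cases}qb_-+(1-q)b_+,&b_+\le b_-,\\ \{q'/b_++(1-q')/b_-\}^{-1},&b_+>b_-.\end{cases}$$
The second expression is read as $b_+$ if $q'=1$, and as $0$ if $q'<1$ and $b_-=0$. The next proposition allows one variable to be integrated out. All proofs are in the Appendix.

**PROPOSITION 1.** *Let $V$ and $V'$ take values in a Borel set $D$, with survivor functions satisfying $S'\ge qS$ and $S\ge q'S'$. Let $f,f':D\to[0,1]$ be measurable, with $f'(v')\ge b_+f(v)$ for $v\ge v'$ and $f'(v')\ge b_-f(v)$ for $v\le v'$. Then*
$$E\{f'(V')\}\ge\Phi(b_+,b_-;q,q')\,E\{f(V)\}.$$

**THEOREM 1.** *On any bounded graph, put $h_n(\sigma)=q_{n+1}(\sigma)$ and, for $k=n,\ldots,1$ and $\sigma=(\sigma_0,\ldots,\sigma_{k-1})$,*
$$h_{k-1}(\sigma)=\Phi\{h_k(\sigma,+),h_k(\sigma,-);q_k(\sigma),q_k(-\sigma)\}.$$
*Then $p_1\ge h_0(-)p_0$ and $p_0\ge h_0(+)p_1$. Thus, unless $p_0=p_1=0$,*
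$$h_0(-)\le p_1/p_0\le1/h_0(+).$$

**COROLLARY 1.** *Under the positive path condition, the interval in Theorem 1 is contained in the interval (2).*

VanderWeele & Tan (2012) also allow a monotone function $G(V_1,\ldots,V_{n+1})$ in place of $Y$. Any measurable $G$ is covered here by adding it as a last node. The edge from each argument receives the bounds $(1,\infty)$, $(0,1)$ or $(0,\infty)$, according as $G$ is nondecreasing, nonincreasing or neither in that argument. The set $X$ still blocks every back-door path, since an unblocked one could be continued from the first $V_k$ $(k\ge1)$ that it meets along a directed path to $Y$. Corollary 1 then applies if $G$ is nondecreasing after the nodes with negative paths to $Y$ have been negated, which is the hypothesis used in their proof.

*Example 1.* Let $H$ be $A\to V_1\to Y$. For positive edges with bounds $(1,\Lambda_1)$ and $(1,\Lambda_2)$, the upper bound in (2) is $\Lambda_1$, whereas Theorem 1 gives $\Lambda_1\Lambda_2/(\Lambda_1+\Lambda_2-1)$. This has the form of the bounding factor of Ding & VanderWeele (2016). For negative edges with bounds $(1/\Lambda_1,1)$ and $(1/\Lambda_2,1)$, Theorem 1 gives $1+(1-1/\Lambda_1)(\Lambda_2-1)$, which is sharp by Proposition 2 below. The path is positive in both cases, but only in the first does the bound stay finite as $\Lambda_2\to\infty$.

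Other numerical refinements of signed networks were given by Liu & Wellman (2004) and Renooij & van der Gaag (2008). For prescribed finite ranges, de Campos & Cozman (2005) treated mixed qualitative and numerical constraints by multilinear programming and proved hardness results. The idea of removing nodes one at a time while recording how two configurations differ is due to Evans & Schulman (1999); see also Polyanskiy & Wu (2017) and Makur & Singh (2023). Those authors use a contraction coefficient for each node. Definition 1 gives no such contraction in total variation, because mutually singular distributions can have survivor ratios arbitrarily close to one.

## 4. SHARP BOUNDS IN THE PRESENCE OF NEGATIVE AND UNSIGNED EDGES

An unsigned edge usually permits a larger effect in one direction than in the other. The following definition asks that these dominant directions be consistent.

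**DEFINITION 3.** *An orientation of $H$ is a sign vector $\tau$ with $\tau_0=\tau_{n+1}=+$ and $q_{jk}(\tau_j\tau_k)\le q_{jk}(-\tau_j\tau_k)$ for $1\le j<k\le n+1$.*

The edges that leave $A$ are unrestricted. Under the positive path condition, all directed paths from $V_k$ to $Y$ have a common sign $\tau_k$ $(1\le k\le n)$, and these signs give an orientation. If each of $V_1,\ldots,V_n$ has one child in $H$, an orientation exists whatever the bounds, since $\tau_n,\ldots,\tau_1$ can be chosen in turn.

Given an orientation, and with $0/0=1$, put
$$r_{jk}=\frac{q_{jk}(\tau_j\tau_k)}{q_{jk}(-\tau_j\tau_k)}\quad(1\le j<k),\qquad r_{0k}=q_{0k}(\tau_k)\prod_{j=1}^{k-1}q_{jk}(-\tau_j\tau_k).\tag{3}$$
Let $H^*$ have the edges of $H$ and an edge from $A$ to every other node. Give $V_j\to V_k$ the bounds $(1,1/r_{jk})$ if $\tau_j=\tau_k$, and $(r_{jk},1)$ otherwise. Every edge of $H^*$ is signed. It is convenient to retain those with bounds $(1,1)$.

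**THEOREM 2.** *If $H$ has an orientation, then the given graph and $H^*$ have the same function $W$.*

Thus the two-sided part of an unsigned edge acts exactly like a direct edge from the treatment, however weak the preceding edges are. For instance, if the edges in Example 1 have bounds $(1,1+\epsilon)$ and $(1/2,2)$, the sharp bounds on $p_1/p_0$ are $1/2$ and $2$ for every $\epsilon>0$.

Theorem 2 also shows that $W$ can be found to any prescribed accuracy by a finite-dimensional optimization. This applies in particular to every graph covered by (2).

**COROLLARY 2.** *Suppose that $H$ has an orientation. For a positive integer $m$, let $M_0=2$ and $M_k=m\prod_jM_j$, the product being over the parents of $V_k$ in $H^*$. Let $W_m(\lambda)$ be the supremum of $p_1-\lambda p_0$ over models on $H^*$ in which $A$ and $Y$ are binary and $V_k$ takes at most $M_k$ values. Then*
$$W_m(\lambda)\le W(\lambda)\le W_m(\lambda)+(1+\lambda)n/m.$$

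We now determine $W$ exactly when each intermediate node has one child. For $k=1,\ldots,n+1$ in turn, we construct a function $w_k$ and two distributions $P^0_k$ and $P^1_k$ on a finite set $E_k$ of integers.

Let $J_k$ index the parents of $V_k$ in $H$ other than $A$. Let $\mathcal C_k$ consist of the functions $\theta:\{0,1\}\times\prod_{j\in J_k}E_j\to[0,1]$ that are nondecreasing in each argument and satisfy
$$\theta(e')\ge r_{jk}\theta(e)\ \text{ if }\tau_k=+,\qquad1-\theta(e)\ge r_{jk}\{1-\theta(e')\}\ \text{ if }\tau_k=-,\tag{4}$$
whenever $e'$ is obtained from $e$ by lowering one coordinate $j\in\{0\}\cup J_k$. Let $\alpha(\theta)$ be the mean of $\theta(0,\cdot)$ under the product of the $P^0_j$, and let $\beta(\theta)$ be the mean of $\theta(1,\cdot)$ under the product of the $P^1_j$. Define
$$w_k(\lambda)=\max_{\theta\in\mathcal C_k}\{\beta(\theta)-\lambda\alpha(\theta)\}\qquad(\lambda\ge0).\tag{5}$$

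This is a parametric linear program, so $w_k$ has finitely many linear pieces. Write them as $\beta_l-\lambda\alpha_l$ $(l=1,\ldots,m_k)$, in order of increasing $\lambda$. Set $E_k=\{0,\ldots,m_k\}$ and
$$P^0_k(\{l,\ldots,m_k\})=\alpha_l,\qquad P^1_k(\{l,\ldots,m_k\})=\beta_l\qquad(l=1,\ldots,m_k).\tag{6}$$

**THEOREM 3.** *Suppose that each of $V_1,\ldots,V_n$ has exactly one child in $H$, the edge bounds being arbitrary. Then, for any orientation,*
$$W(\lambda)=w_{n+1}(\lambda)\qquad(\lambda\ge0).$$
*On $H^*$ the supremum is attained by finite-valued variables, and the conditional distributions of $V_1,\ldots,V_n$ can be chosen not to depend on $\lambda$.*

The proof shows that each node has a most informative version, which serves whatever lies downstream. It combines the lattice argument of Topkis (1978) with the comparison of experiments of Blackwell (1953) and Lehmann (1988). When $r_{0k}=1$ and $r_{jk}=0$ for all $j\in J_k$, (5) is the Neyman–Pearson problem for a product experiment, as in the composition theorem of Dong et al. (2022). The constraints (4) describe what is lost when the edges into $V_k$ are themselves bounded.

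For a chain the answer is explicit.

**COROLLARY 3.** *Suppose that the only child of $V_k$ in $H$ is $V_{k+1}$ $(1\le k\le n)$; there may be edges from $A$ to any node. Put $s_1=1$ and $s_k=r_{k-1,k}$ for $k\ge2$, and let*
$$T_k(\alpha,\beta)=\begin{cases}\big(r_{0k}\{s_k+(1-s_k)\alpha\},\ s_k+(1-s_k)\beta\big),&\tau_k=+,\\ \big((1-s_k)\alpha,\ 1-r_{0k}\{1-(1-s_k)\beta\}\big),&\tau_k=-.\end{cases}$$
*Let $\mathcal P_0=\{(0,0),(1,1)\}$ and $\mathcal P_k=\mathcal P_0\cup T_k(\mathcal P_{k-1})$. Then $W(\lambda)=\max\{\beta-\lambda\alpha:(\alpha,\beta)\in\mathcal P_{n+1}\}$.*

Nodes may have any number of children if all the intermediate variables are predominantly protective. Here $0^0=1$.

**PROPOSITION 2.** *Suppose that $H$ has an orientation with $\tau_1=\cdots=\tau_n=-$, and that $r_{j,n+1}>0$ for $j=0,\ldots,n$. Let $\xi_1,\ldots,\xi_n$ be binary, with $\mathrm{pr}(\xi_k=0\mid\xi_1,\ldots,\xi_{k-1})=r_{0k}\prod_{j=1}^{k-1}r_{jk}^{\xi_j}$. Then*
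$$R=r_{0,n+1}^{-1}\,E\Big(\prod_{j=1}^nr_{j,n+1}^{-\xi_j}\Big).$$

This formula implies that, unless P = NP, no efficient propagation rule is even approximately sharp on all graphs.

**THEOREM 4.** *Let the edge bounds be infinite or rational numbers written in binary. It is NP-hard to approximate $R$ within a factor of $2^n$, even when the positive path condition holds and $R$ is finite.*

## 5. APPLICATION AND FURTHER DISCUSSION

*Example 2.* In a hypothetical study, air pollution $A$ increases airway inflammation $V_1$ and reduces outdoor exercise $V_2$. Both affect bronchial reactivity $V_3$, which increases the risk of asthma $Y$. Exercise usually lowers reactivity but may raise it. Suppose that the bounds are as follows.

| Edge | $A\to V_1$ | $A\to V_2$ | $V_1\to V_3$ | $V_2\to V_3$ | $V_3\to Y$ |
|---|---|---|---|---|---|
| Bounds | $(1,2)$ | $(1/2,1)$ | $(1,2)$ | $(2/5,5/4)$ | $(1,2)$ |

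The unsigned edge makes (2) inapplicable. Theorem 1 gives $9/10\le p_1/p_0\le2080/1491\approx1.395$.

For Theorem 3, take $(\tau_1,\tau_2,\tau_3)=(+,-,+)$. Then $r_{03}=4/5$, $r_{04}=1$, and $r_{jk}=1/2$ on the five original edges. Discard levels that have probability zero under both treatments, and label the remaining levels of $E_1$ and $E_2$ as $0$ and $1$. The pair $(e_1,e_2)$ is uniform on $\{(0,0),(1,0)\}$ under $a_0$ and on $\{(1,0),(1,1)\}$ under $a_1$.

Write $\kappa=\theta(1,1,0)$ and $\kappa'=\theta(1,1,1)$ in the program for $V_3$. These satisfy $\kappa'/2\le\kappa\le\kappa'\le1$. We have $\beta=(\kappa+\kappa')/2$, and the least feasible $\alpha$ is $3\kappa/5$. Hence
$$w_3(\lambda)=\max(1-3\lambda/5,\ 3/4-3\lambda/10,\ 0).$$
Every member of $\mathcal C_4$ is a mixture of $0$ and functions $(1+I)/2$, where $I$ is the indicator of an upper set of $E_3$. Therefore
$$W(\lambda)=\max(1-4\lambda/5,\ 7/8-13\lambda/20,\ 0).$$
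With the treatments interchanged, $r_{01}=r_{02}=1$ and the corresponding function is $\max(1-9\lambda/10,0)$. The sharp bounds are thus
$$9/10\le p_1/p_0\le35/26\approx1.346,\qquad-1/10\le p_1-p_0\le9/40.$$
A causal risk ratio of $1.37$ would refute the assumed graph or its bounds, although it lies within the interval of Theorem 1.

Binary variables do not always suffice in Theorem 3, even when every edge is signed. Change the bounds on $V_2\to V_3$ to $(1/2,1)$, so that $P^0_3=(1/4,3/8,3/8)$ and $P^1_3=(0,1/4,3/4)$. Take two disjoint copies of $(V_1,V_2,V_3)$, and join each copy of $V_3$ to $Y$ by an edge with bounds $(1,\infty)$. Then (5) gives $W(1)=33/64$. For a binary copy of $V_3$, however, the pair of success probabilities lies in the convex hull of $(0,0)$, $(3/8,3/4)$, $(3/4,1)$ and $(1,1)$. The total variation distance between the two product distributions is convex in each pair, and checking the vertices gives $p_1-p_0\le30/64$.

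Our results have several limitations. Theorem 1 is not sharp in general, as Example 2 shows. When intermediate nodes have several children, we have an exact formula only in the case of Proposition 2, and for graphs without an orientation we have only Theorem 1. The programs in Corollary 2 and Theorem 3 can be very large. Finally, if the ranges of the intermediate variables are known, our bounds remain valid but narrower ones may exist.

## APPENDIX

We first reduce to models on $H$. Let $Z$ be the set of parents of $V_1,\ldots,V_{n+1}$ that lie outside $H$. None is a descendant of $A$, since it would then lie on a directed path from $A$ to $Y$. Hence $(X,Z)$ is independent of the errors of $V_1,\ldots,V_{n+1}$. Each fixed value of $Z$ gives a model on $H$, and $(p_0,p_1)$ is the average of the resulting pairs over the distribution of $Z$ given $X=x$.

Conversely, a model on $H$ extends to the whole graph by making $A$ and the nodes outside $H$ independent of their parents. We may therefore work on $H$, with $A\in\{a_0,a_1\}$. Replacing $Y$ by the indicator of $Y>y$ preserves (1), so we take $Y$ to be binary.

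Write $f_k(v_0,\ldots,v_k)$ for the probability that $Y=1$ when $V_0,\ldots,V_k$ are set to these values, so that $p_i=f_0(a_i)$. Given an orientation, write $U_k=\tau_kV_k$. In a model on $H^*$, each $U_k$ is stochastically nondecreasing in the preceding $U_j$. By backward induction, $f_k$ is then nondecreasing in each $\tau_jv_j$ (cf. VanderWeele & Robins, 2009).

**LEMMA A1.** *On $H$ or $H^*$, the pair $(p_0,p_1)$ of any model is a limit of pairs arising from models with finite ranges.*

*Proof.* Suppose that $V_0,\ldots,V_{k-1}$ already have finite ranges, and let $\mu$ be the sum of the finitely many conditional distributions of $V_k$. Let $0<\epsilon<1$. By Lusin's theorem, the range of $V_k$ contains a compact set $C$ with $\mu(C^c)<\epsilon$ on which all the functions $f_k(v,\cdot)$ are continuous.

Partition the line into finitely many intervals of the form $(s,t]$, unbounded at the two ends, such that each meets $C$ and each $f_k(v,\cdot)$ varies by less than $\epsilon$ on each intersection. Choose a point of $C$ in each interval, and replace $V_k$ by the chosen point of its interval.

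This map is nondecreasing, so it preserves the bounds on edges into $V_k$. It shrinks the range, so it preserves those on edges out of $V_k$. Each $p_i$ changes by at most $2\epsilon$. Apply this for $k=1,\ldots,n$. ∎

Relabel a finite range as $\{0,\ldots,L_k\}$. Let $a^{(k)}$ be $a_1$ if $\tau_k=+$ and $a_0$ otherwise. Call a finite model on $H^*$ *normal* if there are functions $G_k$ such that, for $0\le l<L_k$ and $v=(v_1,\ldots,v_{k-1})$,
$$S_k(l\mid a,v)=\begin{cases}G_k(l\mid v),&a=a^{(k)},\\ r_{0k}G_k(l\mid v),&a\ne a^{(k)}.\end{cases}\tag{A1}$$

**LEMMA A2.** *For every finite model on $H$ or $H^*$, there is a normal model on $H^*$ in which $p_1$ is no smaller and $p_0$ is no larger.*

*Proof.* Formula (3), applied to $H^*$, returns the same numbers $r_{jk}$, so one argument covers both cases. Keep the ranges and define
$$G_k(l\mid v)=\max_u\Big\{S_k(l\mid a^{(k)},u)\prod_{j\ge1:\ \tau_j\tau_k(u_j-v_j)>0}r_{jk}\Big\}.$$
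Each term is nonincreasing in $l$ and nondecreasing in $\tau_j\tau_kv_j$, and it retains at least a fraction $r_{jk}$ of its value when $v_j$ changes. The maximum has the same properties. Hence (A1) defines a normal model on $H^*$, whose quantities we mark with an asterisk.

Taking $u=v$ gives $S^*_k(l\mid a^{(k)},v)\ge S_k(l\mid a^{(k)},v)$. For $a\ne a^{(k)}$, apply (1) to the configurations $(a^{(k)},u)$ and $(a,v)$. Take $\sigma_0=\tau_k$, take $\sigma_j=\tau_j\tau_k$ if $\tau_j\tau_k(u_j-v_j)>0$, and take $\sigma_j=-\tau_j\tau_k$ otherwise. By (3), $q_k(\sigma)$ is $r_{0k}$ times the displayed product. Maximizing over $u$ gives $S^*_k(l\mid a,v)\le S_k(l\mid a,v)$.

Thus the new conditional distributions of $U_k$ are stochastically larger than the old ones under $a_1$, and smaller under $a_0$. Since $f^*_k$ is nondecreasing in $\tau_kv_k$, backward induction gives $f^*_k(a_1,\cdot)\ge f_k(a_1,\cdot)$ and $f^*_k(a_0,\cdot)\le f_k(a_0,\cdot)$ for every $k$. ∎

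*Proof of Proposition 1.* For $0<u<1$ let $Q(u)=\inf\{t:S(t)\le u\}$, and define $Q'$ from $S'$ in the same way. These functions carry the uniform distribution to the distributions of $V$ and $V'$, and so take values in $D$ almost everywhere. If $q>0$, then $S'(t)\le qu$ implies $S(t)\le u$, whence $Q'(qu)\ge Q(u)$. Likewise $Q(q'u)\ge Q'(u)$ if $q'>0$. Below, terms with zero weight are omitted.

If $b_+\le b_-$, then $f'(v')\ge b_+f(v)$ for every pair $v,v'$, so $f'\ge b_+E\{f(V)\}$ on $D$. Therefore
$$E\{f'(V')\}=q\int_0^1f'\{Q'(qu)\}\,du+\int_q^1f'\{Q'(u)\}\,du\ge\{qb_-+(1-q)b_+\}E\{f(V)\}.$$

If $b_+>b_-$, then $f'(v')\ge b_-f(v)$ for every pair, so $b_-f\le E\{f'(V')\}$ on $D$. There is nothing to prove if $b_-=0$ and $q'<1$. Otherwise,
$$E\{f(V)\}=q'\int_0^1f\{Q(q'u)\}\,du+\int_{q'}^1f\{Q(u)\}\,du\le\Big(\frac{q'}{b_+}+\frac{1-q'}{b_-}\Big)E\{f'(V')\}.\qquad∎$$

*Proof of Theorem 1.* We show that $f_k(v')\ge h_k(\sigma)f_k(v)$ whenever $\sigma_j(v_j-v'_j)\ge0$ for $j=0,\ldots,k$. For $k=n$ this is (1).

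Suppose that it holds for $k$, and let $v$, $v'$ and $\sigma$ satisfy the sign conditions for $j<k$. Apply Proposition 1 to the conditional distributions of $V_k$ at $v$ and $v'$, with $f=f_k(v,\cdot)$ and $f'=f_k(v',\cdot)$. The induction hypothesis allows $b_\pm=h_k(\sigma,\pm)$, and (1) allows $q=q_k(\sigma)$ and $q'=q_k(-\sigma)$. This proves the claim for $k-1$. The case $k=0$ gives both inequalities. The argument is unaffected by edges with bounds $(1,1)$, and so also applies to $H^*$. ∎

*Proof of Corollary 1.* Let $\tau_k$ be the common sign of the directed paths from $V_k$ to $Y$, with $\tau_{n+1}=+$. For $j\ge1$, an edge $V_j\to V_k$ has sign $\tau_j\tau_k$, so $q_{jk}(-\tau_j\tau_k)=1$. Fix $\sigma_0$, put $\sigma_j=-\tau_j$ for $j\ge1$, and abbreviate $h_k(\sigma_0,\ldots,\sigma_k)$ to $h_k$. From its definition, $\Phi\ge qb_-$ always, and $\Phi\ge b_+$ if $q'=1$.

If $\tau_k=+$, then $q_k(\sigma)=q_{0k}(\sigma_0)$, so $h_{k-1}\ge q_{0k}(\sigma_0)h_k$. If $\tau_k=-$, then $V_k$ is not a child of $A$ and $q_k(-\sigma)=1$, so $h_{k-1}\ge h_k$. Finally, $h_n=q_{0,n+1}(\sigma_0)$. Hence $h_0(\sigma_0)\ge\prod_kq_{0k}(\sigma_0)$ for both values of $\sigma_0$. ∎

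*Proof of Theorem 2.* Let $W^*$ be the function for $H^*$. Lemmas A1 and A2 show that $W\le W^*$, and that $W^*$ is a supremum over normal models. It remains to approximate a normal model by models on $H$. We do so by recording the treatment in the fractional part of every intermediate variable.

For $1\le k\le n$, choose a parent $V_{\pi(k)}$ in $H$ and a sign $d_k$ with $q_{\pi(k)k}(d_k)<1$. This is possible because $H$ has no edge with bounds $(1,1)$. Fix $0<\eta<1$, and choose $0<\delta<1$ such that
$$\delta\{q+\eta(1-q)\}\ge q\quad\text{for }q=q_{\pi(k)k}(d_k),\ k=1,\ldots,n.\tag{A2}$$
Let the $N_k$ be independent nonnegative integer variables, independent of all other errors, with $\mathrm{pr}(N_k\ge i)=\delta^i$. Let $\psi(t)=1/(1+e^{-t})$. Set $Y=B_{n+1}$ and
$$V_k=B_k+\psi\{N_k+\psi(d_kV_{\pi(k)})\}\qquad(1\le k\le n),$$
where $B_k\in\{0,\ldots,L_k\}$ is defined below.

The range of $V_k$ is the countable set of all values of this expression. Each value $v_k$ determines $b_k=\lfloor v_k\rfloor$ and a value of $V_{\pi(k)}$, and hence recursively a treatment value $a(v_k)$. Put $a(v_0)=v_0$.

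Let $c_{jk}(v_j)=1$ if $a(v_j)=a^{(k)}$. Otherwise let $c_{0k}(v_0)=q_{0k}(\tau_k)$, and $c_{jk}(v_j)=q_{jk}(-\tau_j\tau_k)$ for $j\ge1$. For $0\le l<L_k$, define
$$\mathrm{pr}(B_k>l\mid v)=\eta+(1-\eta)\Gamma_l(v),\qquad\Gamma_l(v)=G_k(l\mid b_1,\ldots,b_{k-1})\prod_{j=0}^{k-1}c_{jk}(v_j).$$

We verify (1) when $v$ and $v'$ differ only in coordinate $j$. Let $s$ be the sign of $v_j-v'_j$, and put $q=q_{jk}(s)$. For $j\ge1$, the factor $c_{jk}$ retains at least a fraction $q_{jk}(-\tau_j\tau_k)$ of its value in passing from $v$ to $v'$. The factor $G_k$ retains at least a fraction $r_{jk}$ if $s=\tau_j\tau_k$, and does not decrease otherwise. By (3), $\Gamma_l(v')\ge q\Gamma_l(v)$. For $j=0$ the same inequality is immediate from the definition of $c_{0k}$. Since $\Gamma_l\le1$, it follows that for every integer $l$,
$$\mathrm{pr}(B_k>l\mid v')\ge\{q+\eta(1-q)\}\,\mathrm{pr}(B_k>l\mid v).\tag{A3}$$
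This proves (1) for $Y$.

For $k\le n$, an integer $l$ and $0\le t<1$,
$$S_k(l+t\mid v)=(1-g)\,\mathrm{pr}(B_k>l\mid v)+g\,\mathrm{pr}(B_k>l-1\mid v),$$
where $g=\mathrm{pr}[\psi\{N_k+\psi(d_kv_{\pi(k)})\}>t]$. With $g$ held fixed, the right side inherits (A3). It is also affine in $g$ with nonnegative coefficients. Passing from $v$ to $v'$ can decrease $g$ only if $j=\pi(k)$ and $s=d_k$. In that case $g$ retains at least a fraction $\delta$ of its value, because $\mathrm{pr}(N_k>z)\ge\delta\,\mathrm{pr}(N_k>z-1)$ for all real $z$. Thus (A2) gives (1) in every case.

When $A$ is set to $a$, every $a(V_j)$ equals $a$. The product of the $c_{jk}$ is then $1$ if $a=a^{(k)}$, and $r_{0k}$ otherwise. Hence the distribution of $(B_1,\ldots,B_{n+1})$ converges to that of the normal model as $\eta\to0$, and $W\ge W^*$. ∎

*Proof of Corollary 2.* By Theorem 2 and Lemma A1, it suffices to approximate a finite model on $H^*$. Suppose that $V_j$ takes at most $M_j$ values for each $j<k$. Collect the $i/m$ quantiles $(i=1,\ldots,m)$ of every conditional distribution of $V_k$, and round $V_k$ up to this grid, which has at most $M_k$ points.

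As in Lemma A1, the bounds are preserved. Each conditional distribution function changes by at most $1/m$. Since $f_k$ is monotone in $v_k$ with values in $[0,1]$, each $p_i$ also changes by at most $1/m$. Apply this for $k=1,\ldots,n$. ∎

*Proof of Theorem 3.* By Theorem 2 and Lemma A1, we need only consider finite models on $H^*$. Write $\mathrm{pr}_i$ for probability under $a_i$, and index the treatment by $i\in\{0,1\}$. The bounds on the edges into $V_k$ say exactly that every conditional survivor probability of $U_k$ is nondecreasing in $i$ and in the $U_j$ $(j\in J_k)$, and satisfies (4). Distinct nodes indexed by $J_k$ share no ancestor other than $A$, and neither is an ancestor of the other. They are therefore independent under each treatment.

*Attainment.* We construct in turn conditional distributions under which $U_k$ has distribution $P^i_k$ given $a_i$. Every constraint linking two values of $\theta$ bounds one by a nondecreasing function of the other. Hence $\mathcal C_k$ is closed under pointwise maxima and minima.

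Write $\Psi_\lambda=\beta-\lambda\alpha$, a linear functional. Let $\theta$ and $\theta'$ be maximizers in (5) at $\lambda<\lambda'$ respectively, and put
$$\Delta=\max(\theta,\theta')-\theta=\theta'-\min(\theta,\theta')\ge0.$$
Optimality of $\theta$ gives $\Psi_\lambda(\Delta)\le0$, and so $\Psi_{\lambda'}(\Delta)\le0$. Thus $\min(\theta,\theta')$ is also a maximizer at $\lambda'$.

Choose one value of $\lambda$ in the interior of each linear piece of $w_k$. Taking successive minima gives maximizers $\theta_1\ge\cdots\ge\theta_{m_k}$ at these values. The line $\Psi_\lambda(\theta_l)$ supports $w_k$ at a point of differentiability, so $\alpha(\theta_l)=\alpha_l$ and $\beta(\theta_l)=\beta_l$.

Consequently $\mathrm{pr}(U_k\ge l\mid i,e)=\theta_l(i,e)$ defines a conditional distribution on $E_k$ that satisfies the bounds and has the marginals (6). In particular, (6) defines probability distributions. At the last node, let $\mathrm{pr}(Y=1\mid i,e)$ be a maximizer in (5) at the required $\lambda$. This gives $p_1-\lambda p_0=w_{n+1}(\lambda)$.

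*Optimality.* We show by induction on $k$ that every finite model on $H^*$ satisfies
$$\mathrm{pr}_1(U_k>t)-\lambda\,\mathrm{pr}_0(U_k>t)\le w_k(\lambda)\quad\text{for all }t\text{ and all }\lambda\ge0.\tag{A4}$$

Fix $j\in J_k$. Let $(\alpha_l,\beta_l)$, $l=1,\ldots,m$, describe the pieces of $w_j$, and put $\alpha_0=\beta_0=1$. The constant functions $0$ and $1$ lie in $\mathcal C_j$, so $w_j\ge0$ and $w_j(0)=1$. Hence $\alpha_m=0$ and $\beta_1=1$.

For $0\le z\le1$, define a function $\chi_z$ on $E_j$ as follows. Put $\chi_0(e)=1(e=m)$. If $\alpha_{l+1}<z\le\alpha_l$, write $z=(1-\gamma)\alpha_{l+1}+\gamma\alpha_l$ and put
$$\chi_z(e)=1(e>l)+\gamma\,1(e=l).$$
Then $\chi_z(e)$ is nondecreasing in both $z$ and $e$, and its mean under $P^0_j$ is $z$. Its mean $\rho(z)$ under $P^1_j$ satisfies $\rho(z)-\lambda z=w_j(\lambda)$ for some $\lambda\ge0$. Indeed, take $\lambda$ large if $z=0$, take $\lambda=0$ if $l=0$, and otherwise take the breakpoint between pieces $l$ and $l+1$. Thus (A4) for $j$ gives
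$$\mathrm{pr}_1(U_j>t)\le\rho\{\mathrm{pr}_0(U_j>t)\}.\tag{A5}$$

Define a transition kernel $K_j$ from $E_j$ to the range of $U_j$ by
$$K_j\{(t,\infty)\mid e\}=\chi_{\mathrm{pr}_0(U_j>t)}(e)$$
for every $t$ in that range except the largest. This kernel is stochastically nondecreasing in $e$. It carries $P^0_j$ to the distribution of $U_j$ under $a_0$. By (A5), it carries $P^1_j$ to a distribution that stochastically dominates that of $U_j$ under $a_1$.

Now fix $t$, let $\theta^\circ(i,u)$ be the conditional probability that $U_k>t$ in the given model, and put
$$\theta(i,e)=\sum_u\theta^\circ(i,u)\prod_{j\in J_k}K_j(u_j\mid e_j).$$
This function is nondecreasing, because $\theta^\circ$ and the kernels are. Being nondecreasing, $\theta^\circ$ satisfies (4) for any two values of coordinate $j$, in either order, so (4) survives the averaging. Hence $\theta\in\mathcal C_k$.

Independence of the parents and monotonicity of $\theta^\circ$ give $\alpha(\theta)=\mathrm{pr}_0(U_k>t)$ and $\beta(\theta)\ge\mathrm{pr}_1(U_k>t)$. This proves (A4). When $J_k$ is empty, $\theta=\theta^\circ$ and no induction hypothesis is needed. Taking $k=n+1$ gives $W\le w_{n+1}$. ∎

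*Proof of Corollary 3.* By Theorem 2 and Lemmas A1 and A2, it suffices to consider normal models. Here $G_k(l\mid\cdot)$ is a monotone function of $v_{k-1}$ whose minimum is at least $s_k$ times its maximum; for $k=1$ it is a constant. It is therefore a mixture of $0$ and functions of the form $s_k+(1-s_k)I$ if $\tau_k=+$, or $1-(1-s_k)I$ if $\tau_k=-$. In these expressions $I$ is the indicator of an upper set of values of $U_{k-1}$, possibly empty or full, and can be taken constant when $k=1$.

If that set has probabilities $(\alpha,\beta)$ under the two treatments, then by (A1) the corresponding upper set for $U_k$ has probabilities $T_k(\alpha,\beta)$. The function $0$ gives a point of $\mathcal P_0$. By induction, every upper set for $U_k$ gives a point in the convex hull of $\mathcal P_k$. Conversely, using one of these functions at each node realizes any point of $\mathcal P_k$ with binary variables. ∎

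*Proof of Proposition 2.* By Theorem 2 we may work on $H^*$. Apply Theorem 1 with $\sigma_0=+$, and identify $\xi_j$ with $1(\sigma_j=-)$. Then
$$q_k(-\sigma)=r_{0k}\prod_{j=1}^{k-1}r_{jk}^{\xi_j}\quad(k\le n),\qquad\frac1{h_n}=r_{0,n+1}^{-1}\prod_{j=1}^nr_{j,n+1}^{-\xi_j}.$$
Each $\xi_k$ is stochastically nondecreasing in its predecessors, so $E(1/h_n\mid\xi_1,\ldots,\xi_k)$ is nondecreasing in its arguments. If this conditional expectation equals $1/h_k$, then $h_k(\sigma,+)\ge h_k(\sigma,-)$. The harmonic form of $\Phi$ therefore applies, the two forms agreeing at a tie, and gives the same identity for $k-1$. Hence $R\le E(1/h_n)$.

For equality, take binary variables with
$$\mathrm{pr}(V_k=1\mid a,v)=r_{0k}^{1(a=a_1)}\prod_{j=1}^{k-1}r_{jk}^{1-v_j},\qquad\mathrm{pr}(Y=1\mid a,v)=r_{0,n+1}^{1(a=a_0)}\prod_{j=1}^nr_{j,n+1}^{v_j}.$$
This is a model on $H^*$. Under $a_0$ every intermediate variable equals $1$, and under $a_1$ the vector $(1-V_1,\ldots,1-V_n)$ is distributed as $\xi$. Thus $p_1/p_0=E(1/h_n)$. ∎

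*Proof of Theorem 4.* It is NP-hard to find the minimum size $\nu$ of a vertex cover of an undirected graph (Karp, 1972). Take such a graph with $N$ vertices, none isolated, and $M$ edges. Put $n=1+N+M$ and $K=2^{3n}$. Introduce a node $C$, a node $F_i$ for each vertex and a node $F_e$ for each edge, with the following bounds.

| Edge | $A\to C$ | $C\to F_i$ | $F_i\to F_e$ $(i\in e)$ | $F_e\to Y$ |
|---|---|---|---|---|
| Bounds | $(1,\infty)$ | $(K/(K+1),1)$ | $(1,\infty)$ | $(1/K,1)$ |

This bounded graph has polynomial size and satisfies the positive path condition. With $C$ as the treatment, Proposition 2 gives the sharp bound
$$R'=(K+1)^{-N}\sum_TK^{N-|T|+c(T)},$$
where $T$ runs over all sets of vertices and $c(T)$ counts the edges that meet $T$. The function $\mathrm{pr}(Y=1\mid C=c)$ is nondecreasing, and none of its values exceeds $R'$ times another, so $R\le R'$. Taking $C=A$ gives $R=R'$.

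Any $T$ can be enlarged to a cover by adding one vertex for each edge that it misses. Hence $\max_T\{c(T)-|T|\}=M-\nu$, and
$$K^{N+M-\nu}\le(K+1)^NR\le2^NK^{N+M-\nu}.$$
Since $K>2^{N+2n}$, these intervals for different $\nu$ remain disjoint when widened by a factor of $2^n$ at each end. An approximation to $R$ within that factor therefore determines $\nu$. ∎

## REFERENCES

BLACKWELL, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24**, 265–72.

DE CAMPOS, C. P. & COZMAN, F. G. (2005). Belief updating and learning in semi-qualitative probabilistic networks. In *Proc. 21st Conf. Uncertainty Artif. Intel.* arXiv:1207.1367.

DING, P. & VANDERWEELE, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology* **27**, 368–77.

DONG, J., ROTH, A. & SU, W. J. (2022). Gaussian differential privacy. *J. R. Statist. Soc.* B **84**, 3–37.

EVANS, W. S. & SCHULMAN, L. J. (1999). Signal propagation and noisy circuits. *IEEE Trans. Info. Theory* **45**, 2367–73.

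KARP, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Ed. R. E. Miller and J. W. Thatcher, pp. 85–103. New York: Plenum.

LEHMANN, E. L. (1988). Comparing location experiments. *Ann. Statist.* **16**, 521–33.

LIU, C.-L. & WELLMAN, M. P. (2004). Bounding probabilistic relationships in Bayesian networks using qualitative influences: methods and applications. *Int. J. Approx. Reason.* **36**, 31–73.

MAKUR, A. & SINGH, J. (2023). Doeblin coefficients and related measures. arXiv:2309.08475.

PEARL, J. (1995). Causal diagrams for empirical research. *Biometrika* **82**, 669–88.

POLYANSKIY, Y. & WU, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, pp. 211–49. New York: Springer.

RENOOIJ, S. & VAN DER GAAG, L. C. (2008). Enhanced qualitative probabilistic networks for resolving trade-offs. *Artif. Intel.* **172**, 1470–94.

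TOPKIS, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* **26**, 305–21.

VANDERWEELE, T. J. & ROBINS, J. M. (2009). Properties of monotonic effects on directed acyclic graphs. *J. Mach. Learn. Res.* **10**, 699–718.

VANDERWEELE, T. J. & ROBINS, J. M. (2010). Signed directed acyclic graphs for causal inference. *J. R. Statist. Soc.* B **72**, 111–27.

VANDERWEELE, T. J. & TAN, Z. (2012). Directed acyclic graphs with edge-specific bounds. *Biometrika* **99**, 115–26.

WELLMAN, M. P. (1990). Fundamental concepts of qualitative probabilistic networks. *Artif. Intel.* **44**, 257–303.
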